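# A Signed Coupling for Pairs of Quantum States and Applications to Classical Simulation and Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two probability distributions at total variation distance $\delta$ can be coupled so that they differ with probability $\delta$. Hence noisy observations of the bits of a string reveal no more than exposing each bit with probability $\delta$. Nuradha et al. recently proved that one consequence of this coupling, the bound $1-\prod_i(1-\delta_i)$ on the trace distance of two product states, remains true for quantum states. We ask what happens when the string is drawn from an arbitrary distribution. We show that the classical comparison then fails, and we determine by how much, up to logarithmic factors. When quantum leakage of trace distance $\delta$ is compared with exposure at rate $q$, the loss is $\delta^4/q^3$ per bit, both for the trace distance and for the mutual information. As a consequence, the acceptance probability of any test on binary leakages of total trace distance $k$ can be estimated with $O(k^{4/3})$ nonadaptive classical queries, whatever the number of bits and the dimensions. The exponent $4/3$ is optimal even for adaptive algorithms, whereas the classical exponent is $1$. We also show that any two distinct pure states have positive private capacity against every erasure eavesdropper who misses a positive fraction of the bits, and that this capacity is $\delta^{4+o(1)}$ as their trace distance $\delta$ tends to zero.

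## 1 Introduction

The coupling lemma turns a bound on statistical distance into a statement about an event. If two commuting states $\rho_+$ and $\rho_-$ have trace distance $\delta$, then there are states $\tau,\omega_+,\omega_-$ with
$$\rho_\pm=(1-\delta)\tau+\delta\,\omega_\pm. \tag{1.1}$$
Thus a system prepared in one of the two states can be simulated by someone who learns the sign only with probability $\delta$. This idea underlies indistinguishability amplification [2], the reduction from noisy leakage to random probing in cryptography [3], and the comparison of noisy channels with erasure channels [4].

The decomposition (1.1) applies to many systems at once. Suppose that each bit of a string $x\in\{\pm1\}^n$ leaks a state $\rho_{i,x_i}$, where $\rho_{i,+}$ and $\rho_{i,-}$ have trace distance $\delta_i$. If $x$ has distribution $P$, the observer holds $\rho_P=\sum_xP(x)\bigotimes_i\rho_{i,x_i}$. For commuting pairs, (1.1) gives
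$$T(\rho_P,\rho_Q)\le \mathbb E_S\,T(P_S,Q_S) \tag{1.2}$$
for all $P$ and $Q$. Here $T$ is the trace distance, the set $S$ contains each $i$ independently with probability $\delta_i$, and $P_S,Q_S$ are the marginals on $S$.

For noncommuting states, (1.1) can fail completely, since two distinct pure states have no common positive part. Nevertheless, Nuradha, Bhalerao, Hirche, Wilde, and Xu [1] deduced from their super-multiplicativity theorem for the noncommutative minimum that
$$T\Big(\bigotimes_i\rho_{i,+},\bigotimes_i\rho_{i,-}\Big)\le1-\prod_i(1-\delta_i) \tag{1.3}$$
for arbitrary states [1, Corollary 3.11]. They read the right-hand side as the probability that at least one system leaks. Inequality (1.3) is exactly (1.2) for the point masses at the two constant strings.

This raises a question. Does weak quantum leakage behave like the occasional exposure of a bit for every pair of distributions? If not, how many more bits have to be exposed?

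### 1.1 Contributions

We answer both questions, the second up to logarithmic factors. In this summary, all pairs have trace distance at most $\delta$ unless stated otherwise, $S$ contains each index with probability $q$, and
$$\nu:=\delta^4/q^3 .$$

First, we construct a substitute for (1.1) whose operators need not be positive. It turns any observable of norm at most one into an unbiased estimator that reads only $x_S$ and has second moment at most $(1+\nu)^n$ for every $x$ (Theorem 3.5). Consequently (Corollary 3.7),
$$T(\rho_P,\rho_Q)^2\le e^{n\nu}\;\mathbb E_S\,T(P_S,Q_S). \tag{1.4}$$
If $q\ge\sqrt2\,\delta$, we also prove (Theorem 3.9) that
$$I(U;B^n)\le I(U;S,X_S)+n\,h(\nu). \tag{1.5}$$
Here $U$ is any classical variable correlated with the string $X$, $B^n$ is the leaked system, and $h$ is the binary entropy.

Second, we show that $\nu$ is the correct loss (Theorem 3.12). Let $\delta\le q\le q_0<1$, and let $n\nu/\ln^6n$ exceed a constant. Then there are states and distributions with
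$$T(\rho_P,\rho_Q)\ge1-\frac1n,\qquad \mathbb E_S\,T(P_S,Q_S)\le e^{-\Omega(n\nu/\ln^6n)}. \tag{1.6}$$
In particular, a secret can be hidden from an observer who sees a random $99\%$ of the bits, and yet be recovered from arbitrarily weak pure-state leakage.

Third, we consider the number $R(k)$ of classical queries needed to estimate the acceptance probability of a quantum test when $\sum_i\delta_i\le k$. For commuting pairs this number is $\Theta(k)$. For general pairs we prove (Theorem 4.3) that
$$\Omega\big((k/\ln k)^{4/3}\big)\le R(k)\le O\big(k^{4/3}\big). \tag{1.7}$$

Finally, we show that a fixed pair satisfies (1.2) for all $n$, with some exposure rate $q<1$, if and only if its supports share a nonzero vector (Corollary 4.4). We also show that the largest private capacity at trace distance $\delta$, against an eavesdropper who sees $(S,X_S)$, is $\nu$ up to a power of $\ln(1/\nu)$ (Corollary 4.5).

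### 1.2 Further Comparisons with Prior Work

Our upper bounds use the exact paired rank-one decomposition of [1]. An elementary estimator gives (1.4) with $\delta^2/q$ in place of $\nu$, and hence $R(k)=O(k^2)$ (Remark 3.6). We know of no earlier improvement on these bounds, and of no earlier superlinear lower bound on $R(k)$. Recent security proofs for quantum leakage, such as [5], concern specific linear schemes and bound the dimension of the leaked states.

Pusey, Barrett, and Rudolph [6] showed that independent systems cannot in general be described by overlapping classical distributions. Their argument uses a measurement with many outcomes that excludes one string. The separation (1.6) uses only two outcomes, which is the setting of (1.3).

Tikku, Berta, and Renes [7] studied the wiretap channel whose receiver obtains pure states of overlap $r$ and whose eavesdropper has erasure probability $(1-r)^2$. They showed that its one-letter private information vanishes above $r\approx0.5424$, and that two letters give a positive rate up to $r\approx0.545$. Corollary 4.4 shows that its private capacity is positive for every $r<1$.

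Several ingredients of our proofs have precedents.

- Zhu and Wang [8] and Hirche [9] compare channels through nonpositive maps that preserve means and do not increase variances in the presence of a reference system. We bound second moments by a different quadratic form, whose factorization on tensor products was used by Cao and Lu [10].
- Our block construction gives the receiver a linear gain and the eavesdropper a quadratic one. This is the mechanism behind the superactivation of private capacity in [11].
- Unbiased estimators built from random subsets of the input simulate quantum query algorithms in [12, 13], with query bounds that grow with $n$. Lower bounds through adaptive Gaussian distinguishing go back to [12].

### 1.3 Organization

Section 2 fixes notation and states the results that we take from the literature. Section 3 constructs the signed coupling, derives (1.4) and (1.5), and proves (1.6). Section 4 treats classical simulation, secret sharing, and private capacity. Section 5 lists open questions, and two classical estimates are proved in the appendices.

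## 2 Background

### 2.1 Definitions and Notation

All quantum systems are finite dimensional, and entropies are in nats. We write $\|\cdot\|$ for the operator norm or the Euclidean norm. We set $T(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$, also for probability distributions. A *test* is an operator $0\le M\le I$.

A *leakage* on $n$ bits is a family of pairs of states $(\rho_{i,+},\rho_{i,-})$ on systems $B_i$. For $x\in\{\pm1\}^n$ and a distribution $P$ on $\{\pm1\}^n$, let
$$\rho_x:=\bigotimes_{i=1}^n\rho_{i,x_i},\qquad \rho_P:=\sum_xP(x)\rho_x .$$
For $\mathbf q\in(0,1]^n$, *exposure at rates $\mathbf q$* is the channel $x\mapsto(S,x_S)$, where $S$ contains each $i$ independently with probability $q_i$. The distance between its outputs on $P$ and $Q$ is
$$T_{\mathbf q}(P,Q):=\mathbb E_S\,T(P_S,Q_S).$$
We write $T_q$ when all rates equal $q$. By data processing, $T_q$ is nondecreasing in $q$.

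For $A\ge0$ and an arbitrary operator $O$, define the positive semidefinite quadratic form
$$\Gamma_A(O):=\operatorname{Tr}\big[A^{1/2}OA^{1/2}O^\dagger\big].$$

### 2.2 Results from the Literature

The noncommutative minimum of $A,B\ge0$ is $m(A,B)=\frac12(\operatorname{Tr}A+\operatorname{Tr}B-\|A-B\|_1)$.

**Fact 2.1 (Exact Paired Rank-One Decomposition [1, Lemma 3.5]).** For all $A,B\ge0$, there are finite sums $A=\sum_jA_j$ and $B=\sum_jB_j$ of positive semidefinite operators of rank at most one with $m(A,B)=\sum_jm(A_j,B_j)$. Equivalently, $\sum_j\|A_j-B_j\|_1=\|A-B\|_1$.

**Fact 2.2 (Lieb Concavity [14]).** For every $O$, the map $A\mapsto\Gamma_A(O)$ is concave. Since it is homogeneous of degree one, $\sum_jp_j\Gamma_{A_j}\le\Gamma_{\sum_jp_jA_j}$ for all $p_j\ge0$.

**Fact 2.3 (Private Capacity [15, 16]).** Consider the binary-input wiretap channel whose receiver obtains $\rho_\pm$ and whose eavesdropper sees the input exposed at rate $q$. Its private capacity is
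$$C_{\mathrm{priv}}(\rho_\pm,q)=\sup_n\frac1n\sup_{P_{UX}}\big[I(U;B^n)-I(U;S,X_S)\big],$$
where $X\in\{\pm1\}^n$ and $U$ takes finitely many values.

**Fact 2.4 (Restricted Isometries [17, Theorem 5.2]).** There is $c_0\in(0,1)$ with the following property. For all large even $N$, there is a real $N\times(N/2)$ matrix $G$ such that every principal submatrix of $\Sigma:=GG^{\mathsf T}$ of size at most $c_0N$ has its spectrum in $[1/2,3/2]$.

## 3 Signed Coupling and Comparison with Exposure

We replace each leaked state by a random Hermitian operator that has the correct mean and rarely depends on the input bit. The following notion controls its fluctuations.

**Definition 3.1 (Domination).** A random Hermitian operator $Z$, taking finitely many values, is *dominated* by $A\ge0$ if
$$\mathbb E\,\big|\operatorname{Tr}[ZO]\big|^2\le\Gamma_A(O)$$
for every operator $O$, Hermitian or not.

**Lemma 3.2 (Basic Properties of Domination).**

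1. A pure state $\psi$ satisfies $|\operatorname{Tr}[\psi O]|^2=\Gamma_\psi(O)$, so it is dominated by itself.
2. If each $Z_j$ is dominated by $A_j$, then their mixture with probabilities $p_j$ is dominated by $\sum_jp_jA_j$.
3. If $Z_1,\dots,Z_n$ are independent and each $Z_i$ is dominated by $A_i$, then $\bigotimes_iZ_i$ is dominated by $\bigotimes_iA_i$.
4. $\Gamma_A(O)\le\|O\|^2\operatorname{Tr}A$.

*Proof.* The first item is immediate, and the second follows from Fact 2.2.

For the third item, represent the forms $O\mapsto\mathbb E|\operatorname{Tr}[Z_iO]|^2$ and $\Gamma_{A_i}$ by operators $0\le\mathcal F_i\le\mathcal G_i$ on the complex Hilbert–Schmidt space. By independence, the form of $\bigotimes_iZ_i$ is represented by $\bigotimes_i\mathcal F_i$. The form $\Gamma_{\otimes_iA_i}$ is represented by $\bigotimes_i\mathcal G_i$, and $\bigotimes_i\mathcal F_i\le\bigotimes_i\mathcal G_i$.

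The fourth item follows from the Cauchy–Schwarz inequality $\Gamma_A(O)\le\|A^{1/2}O\|_2\,\|A^{1/2}O^\dagger\|_2$. ∎

The weights in Fact 2.1 differ for the two states. We need weights that can be sampled without knowing the input bit.

**Lemma 3.3 (Equal-Weight Decomposition).** If $T(\rho_+,\rho_-)\le\delta$, then there are a finite probability vector $(p_j)$ and pure states $\psi_{j,\pm}$ such that
$$\rho_\pm=\sum_jp_j\psi_{j,\pm},\qquad \sum_jp_j\,T(\psi_{j,+},\psi_{j,-})\le\sqrt2\,\delta .$$

*Proof.* Write the decomposition of Fact 2.1 as $\rho_+=\sum_ja_j\phi_j$ and $\rho_-=\sum_jb_j\phi'_j$, where $\phi_j,\phi'_j$ are pure states at trace distance $t_j$. Then
$$\|a_j\phi_j-b_j\phi_j'\|_1=\sqrt{(a_j-b_j)^2+4a_jb_jt_j^2}\ \ge\ \frac{|a_j-b_j|+2\min\{a_j,b_j\}\,t_j}{\sqrt2}.$$
Summing over $j$ gives
$$\sum_j\min\{a_j,b_j\}\,t_j+\frac12\sum_j|a_j-b_j|\le\sqrt2\,\delta .$$
Give the pair $(\phi_j,\phi'_j)$ the weight $\min\{a_j,b_j\}$. The remainders $\sum_j(a_j-b_j)_+\phi_j$ and $\sum_j(b_j-a_j)_+\phi'_j$ both have trace $\frac12\sum_j|a_j-b_j|$. Couple their terms arbitrarily, and bound the resulting trace distances by one. ∎

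**Lemma 3.4 (Signed Coupling of Pure States).** Let $\psi_\pm$ be pure states at trace distance $t>0$, and let $\xi$ be a Bernoulli variable with mean $r\in(0,1)$. There is a Hermitian operator $\tau$ such that, for each $x\in\{\pm1\}$, the random operator
$$Z_x:=\tau+\frac{\xi}{r}(\psi_x-\tau)$$
is dominated by an operator of trace at most $1+t^4/(4r^3)$.

Note that $\mathbb EZ_x=\psi_x$, and that $Z_x$ does not depend on $x$ when $\xi=0$.

*Proof.* *Case 1: $t^2\le r$.* Choose state vectors $v_\pm$ with $\langle v_+,v_-\rangle=\sqrt{1-t^2}$, and set
$$\tau:=\frac{\psi_+\psi_-+\psi_-\psi_+}{2(1-t^2)}.$$
Geometrically, $\tau$ is the point outside the Bloch ball where the tangents at $\psi_+$ and $\psi_-$ to their great circle meet.

Fix $x$. Take the orthonormal vectors $e_0=v_x$ and $e_1$ with $v_{-x}=\sqrt{1-t^2}\,e_0+te_1$, and let $D:=e_0e_1^\dagger+e_1e_0^\dagger$. Then $\tau=\psi_x+\frac{t}{2\sqrt{1-t^2}}D$. Hence $Z_x=\psi_x+\beta D$ for a real random variable $\beta$ with mean zero and variance $w/2$, where
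$$w:=\frac{(1-r)\,t^2}{2r(1-t^2)}\le\frac{t^2}{2r}. \tag{3.1}$$
With $O_{ab}:=\langle e_a,Oe_b\rangle$, we obtain
$$\mathbb E|\operatorname{Tr}[Z_xO]|^2=|O_{00}|^2+\frac w2|O_{01}+O_{10}|^2\le|O_{00}|^2+w\big(|O_{01}|^2+|O_{10}|^2\big)+w^2|O_{11}|^2. \tag{3.2}$$
The right-hand side is $\Gamma_{A_x}(O)$ for $A_x:=e_0e_0^\dagger+w^2e_1e_1^\dagger$. By (3.1), $\operatorname{Tr}A_x=1+w^2\le1+t^4/(4r^3)$.

*Case 2: $t^2>r$.* Set $\tau:=(\psi_++\psi_-)/2$ and $\lambda:=(1-r)/r$. Write $\psi_+-\psi_-=t(\pi_1-\pi_2)$ with rank-one projections $\pi_1,\pi_2$. Then
$$\mathbb E|\operatorname{Tr}[Z_xO]|^2=\Gamma_{\psi_x}(O)+\frac{\lambda t^2}4\big|\operatorname{Tr}[(\pi_1-\pi_2)O]\big|^2\le\Gamma_{\psi_x}(O)+\frac{\lambda t^2}2\big(\Gamma_{\pi_1}(O)+\Gamma_{\pi_2}(O)\big).$$
By Fact 2.2, $Z_x$ is dominated by an operator of trace $1+\lambda t^2$. Finally, $4r(1-r)\le1$ and $r<t^2$ give $\lambda t^2\le t^2/(4r^2)\le t^4/(4r^3)$. ∎

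We can now prove the main result of this section.

**Theorem 3.5 (Signed Coupling).** Consider a leakage with $T(\rho_{i,+},\rho_{i,-})\le\delta_i$, where $\delta_i>0$, and rates $\mathbf q\in(0,1]^n$. Set $\nu_i:=\delta_i^4/q_i^3$ if $q_i<1$, and $\nu_i:=0$ if $q_i=1$. For every Hermitian $O$ with $\|O\|\le1$, there are real functions $g_S$ on $\{\pm1\}^S$ such that, for every $x$,
$$\mathbb E_S\,g_S(x_S)=\operatorname{Tr}[O\rho_x],\qquad \mathbb E_S\,g_S(x_S)^2\le\prod_{i=1}^n(1+\nu_i). \tag{3.3}$$

*Proof.* *One bit.* We omit the index $i$. Apply Lemma 3.3, let $t_j:=T(\psi_{j,+},\psi_{j,-})$, and set
$$\eta:=\frac{\sqrt2\,\delta}{q},\qquad r_j:=\min\Big\{1,\frac{t_j}{\eta}\Big\}.$$
If $q=1$, set $r_j:=1$ for all $j$ instead. In both cases $\sum_jp_jr_j\le q$.

Draw $J$ from $(p_j)$, and then a Bernoulli variable $\xi$ with mean $r_J$. If $0<r_J<1$, let $Z$ be the operator of Lemma 3.4 for the pair $\psi_{J,\pm}$ and the input $x$. Otherwise let $Z:=\psi_{J,x}$. If $r_J=0$, the two pure states coincide. So in every case $Z$ does not depend on $x$ when $\xi=0$, and $\mathbb EZ=\rho_x$. Moreover,
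$$\sum_{j:\,0<r_j<1}p_j\frac{t_j^4}{4r_j^3}=\frac{\eta^3}4\sum_{j:\,0<r_j<1}p_jt_j\le\nu, \tag{3.4}$$
because $\sqrt2\,\delta\,\eta^3/4=\delta^4/q^3$, and because the sum is empty if $q=1$. By Lemmas 3.2 and 3.4, $Z$ is dominated by an operator of trace at most $1+\nu$.

*Many bits.* Carry out this construction independently for each $i$. Since $\mathbb E\xi_i\le q_i$, we can use further independent randomness to define Bernoulli variables $\zeta_i\ge\xi_i$ with means exactly $q_i$. Let $S:=\{i:\zeta_i=1\}$.

The joint law of the variables $J_i,\xi_i,\zeta_i$ does not depend on $x$, and $\bigotimes_iZ_i$ depends on $x$ only through $x_S$. We may therefore define
$$g_S(x_S):=\mathbb E\Big[\operatorname{Tr}\big[O\textstyle\bigotimes_iZ_i\big]\ \Big|\ S\Big].$$
Its mean is $\operatorname{Tr}[O\rho_x]$ by independence. The bound on the second moment follows from Jensen's inequality and the last two items of Lemma 3.2. ∎

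**Remark 3.6 (The Role of the Exact Decomposition).** The obvious estimator is $Z=\bar\rho+\frac\zeta q(\rho_x-\bar\rho)$ with $\bar\rho=(\rho_++\rho_-)/2$. It satisfies $\|\mathbb E[Z\otimes Z]\|_1\le1+\delta^2/q$, which gives (3.3) with $\delta_i^2/q_i$ in place of $\nu_i$. Applying Lemma 3.4 to purifications does no better, since purifications can be at distance of order $\sqrt\delta$. Fact 2.1 lets us pass to pure states without taking this square root.

### 3.1 Trace Distance and Mutual Information

**Corollary 3.7 (Comparison of Trace Distances).** In the setting of Theorem 3.5, all distributions $P,Q$ on $\{\pm1\}^n$ satisfy
$$T(\rho_P,\rho_Q)^2\le T_{\mathbf q}(P,Q)\prod_{i=1}^n(1+\nu_i).$$

*Proof.* Apply Theorem 3.5 to $O=\operatorname{sgn}(\rho_P-\rho_Q)$. Then
$$T(\rho_P,\rho_Q)=\frac12\,\mathbb E_S\sum_z(P_S-Q_S)(z)\,g_S(z).$$
By the Cauchy–Schwarz inequality and $|P_S-Q_S|\le P_S+Q_S$, the square of this quantity is at most
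$$T_{\mathbf q}(P,Q)\cdot\sum_x\frac{P(x)+Q(x)}2\,\mathbb E_S\,g_S(x_S)^2 .$$
Now use (3.3). ∎

For the mutual information, we first treat operators that are dominated by their own means.

**Lemma 3.8 (Domination by the Mean).** Let $x\mapsto\sigma_x$ be a classical-quantum channel with output $B$. Let $W(y|x)$ be a classical channel with output $Y$, with all alphabets finite. Suppose that there are Hermitian operators $Z_y$ such that, for each $x$ and $Y\sim W(\cdot|x)$, the operator $Z_Y$ has mean $\sigma_x$ and is dominated by $\sigma_x$. Then $I(U;B)\le I(U;Y)$ for every joint distribution $P_{UX}$.

*Proof.* Fix a value $u$ of positive probability, and let $P:=P_{X|U=u}$ and $Q:=P_X$. For $s\in[0,1)$, put
$$\pi_s:=Q+s(P-Q),\qquad \sigma^{(s)}:=\sum_x\pi_s(x)\sigma_x,\qquad \Delta:=\sigma_P-\sigma_Q .$$
The states $\sigma^{(s)}$ have a common support, which contains that of $\Delta$, and we take inverses there. Define
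$$O:=(\sigma^{(s)})^{-1/2}\Delta(\sigma^{(s)})^{-1/2},\qquad \chi_s:=\operatorname{Tr}[\Delta O]=\Gamma_{\sigma^{(s)}}(O),\qquad \chi_s^{\mathrm{cl}}:=\sum_y\frac{(WP-WQ)(y)^2}{(W\pi_s)(y)} .$$
We have $\chi_s=\sum_y(WP-WQ)(y)\operatorname{Tr}[Z_yO]$. The Cauchy–Schwarz inequality, domination, and Fact 2.2 give
$$\chi_s^2\le\chi_s^{\mathrm{cl}}\sum_x\pi_s(x)\Gamma_{\sigma_x}(O)\le\chi_s^{\mathrm{cl}}\,\chi_s .$$
Thus $\chi_s\le\chi_s^{\mathrm{cl}}$. In an eigenbasis of $\sigma^{(s)}$ with eigenvalues $\lambda_a$, the relative entropy satisfies
$$\frac{d^2}{ds^2}D(\sigma^{(s)}\|\sigma_Q)=\sum_{a,b}|\Delta_{ab}|^2\,\frac{\ln\lambda_a-\ln\lambda_b}{\lambda_a-\lambda_b}\le\sum_{a,b}\frac{|\Delta_{ab}|^2}{\sqrt{\lambda_a\lambda_b}}=\chi_s .$$
Here the quotient is $1/\lambda_a$ when $\lambda_a=\lambda_b$, and we used that the logarithmic mean is at least the geometric mean.

On the classical side, $\frac{d^2}{ds^2}D(W\pi_s\|WQ)=\chi_s^{\mathrm{cl}}$. Both relative entropies vanish at $s=0$, together with their first derivatives. Integrating twice gives $D(\sigma_P\|\sigma_Q)\le D(WP\|WQ)$, and averaging over $u$ proves the claim. ∎

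**Theorem 3.9 (Comparison of Mutual Informations).** In the setting of Theorem 3.5, suppose that $q_i\ge\sqrt2\,\delta_i$ for all $i$. Then every joint distribution $P_{UX}$ satisfies
$$I(U;B^n)\le I(U;S,X_S)+\sum_{i=1}^nh(\nu_i).$$

*Proof.* We add a small amount of noise so that Lemma 3.8 applies, and then we account for the entropy of that noise. Use the variables $J=(J_1,\dots,J_n)$ and $\xi_i$ from the proof of Theorem 3.5. Let $Y$ record the set $\{i:\xi_i=1\}$ and the bits of $X$ on this set. Fix a value of $J$.

*Adding noise.* Consider a position whose pure pair has distance $t$ and rate $r$. If $r\in\{0,1\}$, add no noise and put $w:=0$.

Otherwise $r=t/\eta\ge t$, since $\eta\le1$. So Case 1 of Lemma 3.4 applies, and $w\le1/2$. Let $V$ be the unitary that rotates the real span of $v_+,v_-$ by a right angle and fixes the orthogonal complement. For both values of $x$, conjugation by $V$ exchanges $e_0e_0^\dagger$ with $e_1e_1^\dagger$ and maps $D$ to $-D$. Define
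$$\mathcal N(H):=\frac{H+w^2VHV^\dagger}{1+w^2}.$$
Then $\mathcal N(\psi_x)=A_x/(1+w^2)$, and
$$\mathbb E\big|\operatorname{Tr}[\mathcal N(Z_x)O]\big|^2=\Big|\frac{O_{00}+w^2O_{11}}{1+w^2}\Big|^2+\Big(\frac{1-w^2}{1+w^2}\Big)^2\frac w2|O_{01}+O_{10}|^2\le\frac{\Gamma_{A_x}(O)}{1+w^2}.$$
The inequality uses convexity in the first term, $(1-w^2)^2\le1+w^2$ in the second, and the expression for $\Gamma_{A_x}$ in (3.2).

Thus $\mathcal N(Z_x)$ is dominated by its mean. By Lemma 3.2, the same holds for the tensor product over all positions, which is a function of $Y$. If $\widetilde B^n$ denotes the noisy system, Lemma 3.8 gives
$$I(U;\widetilde B^n|J)\le I(U;Y|J). \tag{3.5}$$

*Removing the noise.* Let $F_i$ indicate whether $V$ was applied at position $i$, and let $F=(F_1,\dots,F_n)$. The system $B^n$ can be recovered from $(\widetilde B^n,F,J)$. Since $J$ is independent of $U$ and $F$ is classical,
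$$I(U;B^n)\le I(U;\widetilde B^nF|J)\le I(U;\widetilde B^n|J)+\sum_iH(F_i).$$
By (3.1) and (3.4), $\Pr[F_i=1]\le\nu_i\le1/4$, so $H(F_i)\le h(\nu_i)$. Finally, $(J,Y)$ can be sampled from $(S,X_S)$, so $I(U;Y|J)\le I(U;S,X_S)$. Together with (3.5), this proves the theorem. ∎

### 3.2 Optimality

Both of our lower bounds use a measurement that checks linear equations over the real numbers with one-sided error. It is a multimode form of Kennedy's nulling receiver for coherent states [18].

**Lemma 3.10 (Nulling Test).** For $i=1,\dots,n$, let $v_{i,\pm}$ be unit vectors with $\langle v_{i,+},v_{i,-}\rangle=e^{-2\alpha_i^2}$, where $\alpha_i>0$. Let $v_x:=\bigotimes_iv_{i,x_i}$ and $z_x:=(\alpha_ix_i)_i\in\mathbb R^n$. For every orthogonal projection $\Pi$ on $\mathbb R^n$, there is a test $M$ with
$$\langle v_x,Mv_x\rangle=e^{-\|\Pi z_x\|^2}\qquad\text{for all }x\in\{\pm1\}^n .$$

The $i$-th pair of states has trace distance $(1-e^{-4\alpha_i^2})^{1/2}\le2\alpha_i$.

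*Proof.* The functions $\phi_z(u):=(2/\pi)^{n/4}e^{-\|u-z\|^2}$ in $L^2(\mathbb R^n)$ satisfy $\langle\phi_z,\phi_{z'}\rangle=e^{-\|z-z'\|^2/2}$. Also $\langle v_x,v_y\rangle=e^{-\|z_x-z_y\|^2/2}$. By the Pythagorean theorem, the assignment
$$v_x\mapsto\phi_{\Pi z_x}\otimes\phi_{(I-\Pi)z_x}$$
preserves inner products. It therefore extends to an isometry $V$ on the span of the $v_x$. Take $M:=V^\dagger(\phi_0\phi_0^\dagger\otimes I)V$, extended by zero. ∎

The next lemma says that rare violations of one such equation are hard to detect from exposed bits. For $b=2d$, let $\mu$ and $\mu'$ be uniform on the strings in $\{\pm1\}^b$ with sum $0$ and sum $2$, respectively.

**Lemma 3.11 (Balanced Blocks under Exposure).** Let $q_0\in(0,1)$, let $N\ge1$ be an integer, and set $\epsilon:=(1-q_0)/(4\sqrt N)$ and $\mu_\epsilon:=(1-\epsilon)\mu+\epsilon\mu'$. If $q_0^{\,d}\le\epsilon$, then $T_{q_0}(\mu^{\otimes N},\mu_\epsilon^{\otimes N})\le1/2$.

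*Proof.* See Appendix A. ∎

**Theorem 3.12 (Optimality of the Loss).** For every $q_0\in[1/2,1)$ there is $c>0$ with the following property. Let $0<\delta\le q\le q_0$, $n\ge2$, and $\nu:=\delta^4/q^3$, and suppose that
$$K:=\Big\lfloor\frac{c\,n\nu}{\ln^6n}\Big\rfloor\ge1 .$$
Then there are qutrit states $\rho_\pm$ at trace distance $\delta$, used at all $n$ positions, and distributions $P,Q$ with
$$T(\rho_P,\rho_Q)\ge1-\frac1n,\qquad T_q(P,Q)\le2^{-K}.$$
If $q=q_0$, any two pure states at trace distance $\delta$ can be used.

*Proof.* *Parameters and states.* Set
$$d:=\Big\lceil\frac{\ln(4n/(1-q_0))}{\ln(1/q_0)}\Big\rceil,\quad b:=2d,\quad s:=\Big\lfloor\frac{q_0}q\Big\rfloor,\quad \theta:=\min\Big\{1,\frac{\ln(2b)}s\Big\},\quad t:=\frac\delta\theta,$$
and
$$N:=\Big\lceil\Big(\frac{16\,b\ln n}{(1-q_0)\,t^2}\Big)^2\Big\rceil .$$
We have $1/(4q)\le s\le1/q$ and $\delta/(4q\ln(2b))\le t\le s\delta\le q_0<1$. Since $b=O(\ln n)$ and $\ln^4(2b)=O(b)$, it follows that
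$$Nbs\le C\,\nu^{-1}\ln^6n$$
for a constant $C$ depending only on $q_0$. Take $c:=1/C$, so that $KNbs\le n$. In particular $N\le n$, and so $q_0^{\,d}\le\epsilon$ for the $\epsilon$ of Lemma 3.11.

Let $\psi_\pm$ be pure states at trace distance $t$, let $e$ be a unit vector orthogonal to both, and put
$$\rho_\pm:=\theta\psi_\pm+(1-\theta)ee^\dagger .$$
These states have trace distance $\delta$. If $q=q_0$, then $s=1$ and $\theta=1$, which gives the last assertion.

*Encoding one bit.* Draw $N$ independent blocks, from $\mu$ to encode $0$ and from $\mu_\epsilon$ to encode $1$. Repeat each symbol $s$ times. Under exposure at rate $q$, some copy of a given symbol is seen with probability at most $sq\le q_0$. By Lemma 3.11 and data processing, the two encodings have $T_q$-distance at most $1/2$.

*Decoding one bit.* At each position, measure whether the state is $e$. All $s$ copies of a symbol give $e$ with probability $(1-\theta)^s\le1/(2b)$. Hence, with probability at least $1/2$ and independently of the symbols, a block $y$ provides a copy of $\psi_{y_1}\otimes\dots\otimes\psi_{y_b}$.

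On each such block, apply Lemma 3.10 with $e^{-4\alpha_i^2}=1-t^2$ and with $\Pi$ the projection onto the all-ones vector. A block with sum $0$ always passes. A block with sum $2$ passes with probability $(1-t^2)^{1/b}\le1-t^2/b$.

Output $1$ if some block fails. This decoder never errs on $0$. On $1$, it errs with probability at most
$$\exp\Big(-\frac{N\epsilon t^2}{2b}\Big)=\exp\Big(-\frac{(1-q_0)\sqrt N\,t^2}{8b}\Big)\le n^{-2}.$$

*Amplification.* Encode $K$ uniformly random bits in this way, conditioned on even parity for $P$ and on odd parity for $Q$. Fill the unused positions with $+1$. The parity is decoded with error at most $K/n^2\le1/(2n)$ under each hypothesis, so $T(\rho_P,\rho_Q)\ge1-1/n$.

Let $E_0,E_1$ be the laws of the exposed part of one encoding. The exposed laws of $P$ and $Q$ on the used positions differ by $2^{1-K}(E_0-E_1)^{\otimes K}$. Thus $T_q(P,Q)=T(E_0,E_1)^K\le2^{-K}$. ∎

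It follows that the exponent $n\nu$ in (1.4) cannot be lowered by more than a factor $O(\ln^6n)$, once it exceeds a constant multiple of $\ln^6n$. For fixed $q\in(0,1)$, the comparison holds with a bounded factor when $\delta=O(n^{-1/4})$, and it fails when $\delta\gg n^{-1/4}\ln^{3/2}n$.

## 4 Applications

### 4.1 Applications to Classical Simulation

**Definition 4.1 (Query Cost of Leakage).** Let $R(k)$ be the least integer $R$ with the following property. For every $n$, every leakage with $\sum_iT(\rho_{i,+},\rho_{i,-})\le k$, and every test $M$, there is a randomized algorithm that, on each input $x$, reads at most $R$ bits and outputs $\operatorname{Tr}[M\rho_x]$ to within $1/4$ with probability at least $2/3$. The algorithm may be adaptive, and it may depend on the leakage and on $M$.

For commuting pairs the corresponding number is $\Theta(k)$. The upper bound follows from (1.1), and the lower bound from the parity of $\lfloor k\rfloor$ fully leaked bits.

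The blocks of Theorem 3.12 do not give a good adaptive lower bound, because an algorithm can read whole blocks. We replace them by a subspace that satisfies no sparse equation.

**Lemma 4.2 (A Gaussian Vector Near a Subspace).** Let $N$ be large and even, let $\Sigma$ be as in Fact 2.4, and let $\epsilon:=1/(50\sqrt N\ln N)$. Suppose that a randomized algorithm adaptively reads at most $c_0N$ coordinates of $g\in\mathbb R^N$. Then its acceptance probabilities under $g\sim\mathsf N(0,\Sigma)$ and $g\sim\mathsf N(0,\Sigma+\epsilon I)$ differ by at most $1/10$.

*Proof.* See Appendix B. ∎

**Theorem 4.3 (The Exponent $4/3$).** There are absolute constants $c,C>0$ such that, for all sufficiently large $k$,
$$c\,(k/\ln k)^{4/3}\le R(k)\le C\,k^{4/3}.$$
The upper bound is achieved by nonadaptive queries whose distribution depends only on $k$ and the individual trace distances.

*Proof.* *Upper bound.* Discard the positions with $\delta_i:=T(\rho_{i,+},\rho_{i,-})=0$, and set $q_i:=\min\{1,k^{1/3}\delta_i\}$. Then $\mathbb E|S|\le k^{4/3}$ and $\nu_i\le\delta_i/k$. So the estimator of Theorem 3.5 has second moment at most $e$.

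By Chebyshev's inequality, the average of $400$ independent copies errs by more than $1/4$ with probability less than $1/6$. By Markov's inequality, it needs more than $2400\,k^{4/3}$ queries with probability at most $1/6$, and in that case we abort.

*Lower bound.* Take $N$, $\Sigma$, and $\epsilon$ as in Lemma 4.2, and set
$$\Lambda:=3\sqrt{\ln N},\qquad L:=\lceil2\log_2N\rceil,\qquad \alpha^2:=\frac{12\Lambda^2}{\epsilon N}.$$
Encode each coordinate $g_i$ by the signs $x_{i1},\dots,x_{iL}$ for which $\tilde g_i:=\Lambda\sum_{j=1}^L2^{-j}x_{ij}$ is closest to $g_i$. Under both Gaussian laws, each $g_i$ has variance at most $2$. So with probability $1-o(1)$ all $|g_i|\le\Lambda$, and then
$$\|\tilde g-g\|\le\sqrt N\,\Lambda2^{-L}\le\Lambda N^{-3/2}. \tag{4.1}$$

Let the bit $x_{ij}$ leak the pure pair of Lemma 3.10 with parameter $\alpha2^{-j/2}$. The total trace distance is at most
$$2N\alpha\sum_{j\ge1}2^{-j/2}\le5N\alpha=O(N^{3/4}\ln N). \tag{4.2}$$
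Let $\Pi_0$ be the projection onto $\ker\Sigma$, which has rank at least $N/2$. Let $a:=(2^{-j/2})_{j=1}^L$, so that $1/2\le\|a\|^2\le1$. Lemma 3.10 with $\Pi=\Pi_0\otimes aa^{\mathsf T}/\|a\|^2$ gives a test with
$$\operatorname{Tr}[M\rho_x]=\exp\Big(-\frac{\alpha^2\,\|\Pi_0\tilde g\|^2}{\Lambda^2\|a\|^2}\Big).$$

Under $\mathsf N(0,\Sigma)$ we have $\Pi_0g=0$. By (4.1), $\operatorname{Tr}[M\rho_x]=1-o(1)$ with probability $1-o(1)$.

Under $\mathsf N(0,\Sigma+\epsilon I)$, the variable $\|\Pi_0g\|^2/\epsilon$ is chi-squared with at least $N/2$ degrees of freedom. With probability $1-o(1)$ we therefore have $\|\Pi_0g\|^2\ge\epsilon N/3$, and then $\|\Pi_0\tilde g\|^2\ge\epsilon N/4$ by (4.1). In that case $\operatorname{Tr}[M\rho_x]\le e^{-3}$.

Comparing the output of an algorithm as in Definition 4.1 with $1/2$ thus distinguishes the two laws with advantage at least $1/3-o(1)$. A query to $x_{ij}$ can be answered by reading $g_i$. By Lemma 4.2, the algorithm needs more than $c_0N$ queries. By (4.2), we can take $N=\Theta((k/\ln k)^{4/3})$ while keeping the total trace distance at most $k$. ∎

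### 4.2 Applications to Secret Sharing and Private Capacity

Suppose that a secret is shared into $n$ bits, and that the share distributions of any two secrets satisfy $T_q\le e^{-\gamma n}$. By Corollary 3.7, quantum leakage of trace distance $\delta$ per bit then gives distinguishing advantage at most $e^{-(\gamma-\delta^4/q^3)n/2}$. Every such scheme, linear or not, therefore stays exponentially secure for
$$\delta<\gamma^{1/4}q^{3/4}.$$
This is a quantum version of the reduction of [3] for binary shares. Unlike the classical reduction, it requires a security margin $\gamma$. The next result identifies the pairs for which some exposure rate below one needs no margin.

**Corollary 4.4 (Dichotomy for a Fixed Pair).** Let the same pair $\rho_\pm$ be used at every position.

1. If $\operatorname{supp}\rho_+\cap\operatorname{supp}\rho_-\ne\{0\}$, then there is $q<1$ such that $T(\rho_P,\rho_Q)\le T_q(P,Q)$ for all $n,P,Q$, and $C_{\mathrm{priv}}(\rho_\pm,q)=0$.
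2. Otherwise, for every $q\in(0,1)$ and all large $n$, there are $P,Q$ with $T(\rho_P,\rho_Q)\ge1-1/n$ and $T_q(P,Q)\le e^{-\Omega(n/\ln^6n)}$. Moreover, $C_{\mathrm{priv}}(\rho_\pm,q)>0$.

*Proof.* If a unit vector $v$ lies in both supports, then $\rho_\pm\ge(1-q)vv^\dagger$ for some $q\in(0,1)$. So (1.1) holds with $q$ in place of $\delta$, and the first item follows by data processing.

For the second item, we first map the pair to two distinct pure states; maps of this kind appear in [19]. Let $\Pi_\pm$ be the support projections, so that $\|\Pi_+\Pi_-\|<1$. Choose unit vectors $v_\pm$ whose overlap $\kappa<1$ is at least $\max\{\|\Pi_+\Pi_-\|,\sqrt3/2\}$. The operator
$$\begin{pmatrix}\Pi_+&\Pi_+\Pi_-/\kappa\\ \Pi_-\Pi_+/\kappa&\Pi_-\end{pmatrix}$$
is positive semidefinite. Factoring it as a Gram matrix gives isometries $V_\pm$ from $\operatorname{supp}\rho_\pm$ into a common space, with $\langle V_+u_+,V_-u_-\rangle=\langle u_+,u_-\rangle/\kappa$. Then
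$$u_++u_-\mapsto v_+\otimes V_+u_++v_-\otimes V_-u_-$$
is an isometry on the sum of the supports. Discarding the second factor maps $\rho_\pm$ to $v_\pm v_\pm^\dagger$, and these states have trace distance in $(0,1/2]$.

Now apply Theorem 3.12 with exposure rate $q_0:=\max\{q,1/2\}$, and use $T_q\le T_{q_0}$. This gives $P$ and $Q$. If a uniform bit $U$ selects between them, then Fano's inequality and (1.1) give
$$I(U;B^n)-I(U;S,X_S)\ge\ln2-h\Big(\frac1{2n}\Big)-T_q(P,Q)\ln2. \tag{4.3}$$
This is positive for large $n$, and Fact 2.3 completes the proof. ∎

**Corollary 4.5 (Private Capacity of Weak Leakage).** Fix $q_0\in[1/2,1)$. There is $c>0$ such that, whenever $0<\sqrt2\,\delta\le q\le q_0$ and $\nu=\delta^4/q^3$,
$$\frac{c\,\nu}{\ln^6(1/\nu)}\le\sup_{T(\rho_+,\rho_-)\le\delta}C_{\mathrm{priv}}(\rho_\pm,q)\le h(\nu).$$
For fixed $q\in(0,1)$, two pure states at trace distance $\delta$ have private capacity $\delta^{4+o(1)}$ as $\delta\to0$.

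*Proof.* The upper bound follows from Theorem 3.9 and Fact 2.3.

For the lower bound, note that $\nu\le1/4$, and take $n:=\lceil C'\nu^{-1}\ln^6(1/\nu)\rceil$ with $C'\ge1$. Then $n\nu/\ln^6n\ge C'/(7+\ln(2C'))^6$. If $C'$ is large enough in terms of $q_0$, then $n\ge100$ and Theorem 3.12 applies with $K\ge2$. The right-hand side of (4.3) then exceeds $2/5$, so the capacity is at least $2/(5n)$.

For pure states, use the lower bound at the rate $q_0=\max\{q,1/2\}$, where Theorem 3.12 allows pure states. The capacity can only increase when the exposure rate is lowered to $q$. ∎

In particular, the term $h(\nu)$ in (1.5) is optimal up to a power of $\ln(1/\nu)$.

## 5 Concluding Remarks and Future Directions

The reading of trace distance as a probability of leaking is exact for the two-string problem of [1], but it does not extend to arbitrary distributions. We showed that it holds approximately, with a loss of $\delta^4/q^3$ per bit, and that this loss is attained up to logarithmic factors. The same quantity determines the exponent $4/3$ for classical simulation and the private capacity against an erasure eavesdropper.

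Three questions remain open. First, our lower bounds lose powers of a logarithm, and we do not know whether $R(k)=\Theta(k^{4/3})$. Second, we do not know whether the square on the left-hand side of (1.4) can be removed. Third, our upper bounds are for binary inputs, because Fact 2.1 concerns pairs. An analogue of Lemma 3.3 for three or more states, even with a larger constant, would be the natural route to larger alphabets.

## Appendix A: Proof of Lemma 3.11

Consider one block, and let $u$ and $v$ be the numbers of exposed plus and minus signs. Given $(u,v)$, the exposed pattern is uniformly distributed under both $\mu$ and $\mu'$, so $(u,v)$ is a sufficient statistic. Its law is $\mathrm{Bin}(d,q_0)\otimes\mathrm{Bin}(d,q_0)$ under $\mu$, and $\mathrm{Bin}(d+1,q_0)\otimes\mathrm{Bin}(d-1,q_0)$ under $\mu'$. On the support of the first law, the likelihood ratio is
$$\ell=\frac{d+1}{d+1-u}\cdot\frac{d-v}{d}.$$

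All expectations below are under $\mu$. The part of the second law outside this support is the event $u=d+1$. Hence $\mathbb E\ell=1-q_0^{\,d+1}\ge1-\epsilon$.

Let $u':=d-u\sim\mathrm{Bin}(d,1-q_0)$. The identity
$$\frac{1}{(j+1)(j+2)}\binom dj=\frac1{(d+1)(d+2)}\binom{d+2}{j+2}$$
gives
$$\mathbb E\ell^2\le2(d+1)^2\,\mathbb E\frac1{(u'+1)(u'+2)}\le\frac2{(1-q_0)^2}.$$
Therefore $\mathbb E(\ell-1)^2\le3/(1-q_0)^2$.

Now use $\sqrt{1+y}\ge1+y/2-y^2/2$, which holds for $y\ge-1$. The Bhattacharyya coefficient of the exposed laws of $\mu$ and $\mu_\epsilon$ is
$$\mathbb E\sqrt{1+\epsilon(\ell-1)}\ \ge\ 1-\frac{\epsilon^2}2-\frac{3\epsilon^2}{2(1-q_0)^2}\ \ge\ 1-\frac{2\epsilon^2}{(1-q_0)^2}=1-\frac1{8N}.$$
This coefficient is multiplicative, so for $N$ blocks it is at least $7/8$. The total variation distance is then at most $\sqrt{1-(7/8)^2}<1/2$. ∎

## Appendix B: Proof of Lemma 4.2

We may assume that the algorithm is deterministic and reads exactly $R=\lfloor c_0N\rfloor$ distinct coordinates $i_1,\dots,i_R$. Let hypothesis $0$ be the covariance $\Sigma$, and let hypothesis $1$ be the covariance $\Sigma+\epsilon I$.

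*Reduction to Cholesky factors.* The index $i_l$ is a function of the earlier answers. So under hypothesis $a\in\{0,1\}$, the $l$-th answer is conditionally Gaussian, with the same mean $m_{l,a}$ and variance $\sigma_{l,a}^2$ as for a fixed sequence of indices. Put
$$\xi_l^{(a)}:=\frac{g_{i_l}-m_{l,a}}{\sigma_{l,a}} .$$
Let $C_a$ be the lower triangular Cholesky factor of the covariance of hypothesis $a$, restricted to the realized sequence $(i_1,\dots,i_R)$. Then $\xi^{(a)}=C_a^{-1}(g_{i_1},\dots,g_{i_R})^{\mathsf T}$. Hence $\xi^{(0)}=F\xi^{(1)}$ with $F:=C_0^{-1}C_1$. Under hypothesis $1$, the vector $\xi^{(1)}$ is standard Gaussian.

Conditional variances are monotone in the covariance matrix, so $r:=\sigma_{l,1}/\sigma_{l,0}\ge1$. Let $y:=(m_{l,1}-m_{l,0})/\sigma_{l,0}$. The relative entropy of the $l$-th answer, given the past, is
$$\tfrac12\big(y^2+r^2-1-2\ln r\big)\le y^2+(r-1)^2=\mathbb E_1\big[(\xi_l^{(0)}-\xi_l^{(1)})^2\,\big|\,\text{past}\big].$$
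The inequality uses $\ln r\ge(r-1)-(r-1)^2/2$ for $r\ge1$. The equality uses $\xi_l^{(0)}-\xi_l^{(1)}=(r-1)\xi_l^{(1)}+y$. By the chain rule, the relative entropy $\mathcal D$ between the two transcripts satisfies
$$\mathcal D\le\mathbb E_1\|(F-I)\xi^{(1)}\|^2\le R\,\max\|F-I\|^2, \tag{B.1}$$
where the maximum is over all sequences of $R$ distinct indices.

*Perturbation of the Cholesky factor.* The logarithmic bound that we need is known [20], and we include a short proof. Fix a sequence of indices. The matrix $F$ is lower triangular with positive diagonal, and $FF^{\mathsf T}=I+E$ with $E=\epsilon\,C_0^{-1}C_0^{-\mathsf T}$. By Fact 2.4, $0\le E\le2\epsilon I$.

For $s\in[0,1]$, let $F_s$ be the Cholesky factor of $I+sE$, so that $F_0=I$ and $F_1=F$. The matrix $L_s:=F_s^{-1}\dot F_s$ is lower triangular. Differentiating $F_sF_s^{\mathsf T}=I+sE$ gives
$$L_s+L_s^{\mathsf T}=H_s:=F_s^{-1}EF_s^{-\mathsf T},\qquad\|H_s\|\le2\epsilon .$$
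Thus $L_s$ is half the diagonal of $H_s$ plus its strictly lower triangular part.

Number the rows and columns from $0$. Classify the entries below the diagonal by the most significant binary digit in which their row and column indices differ. Each of the $\lceil\log_2R\rceil$ classes consists of submatrices of $H_s$ with disjoint rows and disjoint columns, so it has norm at most $\|H_s\|$. Hence $\|L_s\|\le2\epsilon(\log_2N+2)$. Since $\|F_s\|\le\sqrt{1+2\epsilon}$, for large $N$ we obtain
$$\|F-I\|\le\int_0^1\|F_s\|\,\|L_s\|\,ds\le5\epsilon\ln N .$$

Substituting into (B.1) gives $\mathcal D\le25N\epsilon^2\ln^2N=1/100$. By Pinsker's inequality, the transcripts have total variation distance less than $1/10$. ∎
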